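# DISTINGUISHABLE DICHOTOMIES OF LEBESGUE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two disjoint classes of probability distributions on a standard Borel space form a *dichotomy* if each is closed under passage to absolutely continuous distributions, and every distribution has a component in one of them. It is shown that a dichotomy can be consistently tested from independent observations if and only if it is decided by a countable, well-ordered list of finite point configurations. The test records which configurations occur in the sample and ignores how often they occur. When the classes are also closed under countable mixtures, a consistent test exists if and only if the two components of an arbitrary distribution can be consistently separated. On $\mathbb R^d$, the only nontrivial testable pair of this kind that is invariant under diffeomorphisms consists of the discrete and the nonatomic distributions. Lists also characterize those real functionals, depending only on null sets, that can be consistently estimated over all distributions.

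*Key words and phrases.* consistent decision rule, Lebesgue decomposition, decision list, singular measure, manifold hypothesis.

## 1. Introduction

Suppose that observations $X_1,X_2,\dots$ are drawn independently from an unknown probability distribution $\mu$ on a standard Borel space $\mathcal X$. A *decision rule* is a sequence of Borel functions $\phi_n:\mathcal X^n\to\{0,1\}$. It is *consistent* for two disjoint classes of distributions $\mathcal A_0,\mathcal A_1$ if

$$\lim_{n\to\infty}\phi_n(X_1,\dots,X_n)=i\quad a.s.(\mu)\qquad\text{for all }\mu\in\mathcal A_i,\ i=0,1. \tag{1.1}$$

Lalley and Nobel [9] proved that no rule is consistent for the absolutely continuous and the singular distributions on the line. The discrete and the nonatomic distributions, in contrast, are distinguished by waiting for a tie. Analysis and geometry supply many other divisions of measures into two types, by dimension, rectifiability or Fourier decay, for example. We determine which divisions can be tested.

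A class of distributions is *hereditary* if, together with $\mu$, it contains every distribution $\nu\ll\mu$. A *dichotomy* is a pair of disjoint hereditary classes $\mathcal A_0,\mathcal A_1$ such that

$$\text{for every distribution }\mu\text{ there is a }\nu\in\mathcal A_0\cup\mathcal A_1\text{ with }\nu\ll\mu. \tag{1.2}$$

Any hereditary class forms a dichotomy with the class of distributions singular to all its members. The classes need not be measurable.

A *configuration* of order $r$ is a Borel set $N\subset\mathcal X^r$. It *occurs* in a sample if $(X_{i_1},\dots,X_{i_r})\in N$ for some distinct indices $i_1,\dots,i_r$. A measure $\mu$ *charges* $N$ if $\mu^r(N)>0$, where $\mu^r$ is the product measure. A *decision list* is a family $(N_\xi,c_\xi)_{\xi<\eta}$ of configurations and labels, indexed by a countable ordinal $\eta$, such that every distribution charges some $N_\xi$. Its *value* at a nonzero finite measure is the label of the first configuration charged by that measure. The associated *list rule* reports the label of the first configuration on the list that occurs in $X_1,\dots,X_n$, or $0$ if none does.

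**Theorem 1.** *For any dichotomy $\mathcal A_0,\mathcal A_1$, the following are equivalent.*

*(a) There is a consistent decision rule.*

*(b) There is a decision rule that, under each $\mu\in\mathcal A_0\cup\mathcal A_1$, is correct with probability greater than $1/2$ for all sufficiently large $n$.*

*(c) There is a decision list, with labels $0$ and $1$, whose value on $\mathcal A_i$ is $i$.*

*When (c) holds, the probability that the list rule errs at any time after $n$ decays exponentially in $n$, for each $\mu\in\mathcal A_0\cup\mathcal A_1$.*

Thus every testable dichotomy can be tested in the same manner as discreteness, by waiting for coincidences. Frequencies are never needed.

Call a dichotomy a *decomposition* if both classes are closed under countable mixtures. Say that a finite measure is of *type $i$* if it is zero or a multiple of a member of $\mathcal A_i$. For a decomposition, each distribution $\mu$ has a Borel set $D_\mu$, unique modulo $\mu$, such that $\mu$ is of type 1 on $D_\mu$ and of type 0 off it (see §4.1). Condition (1.1) says nothing about distributions having components of both types. Nevertheless, it implies that these components can be recovered.

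**Theorem 2.** *For a decomposition, conditions (a)–(c) are equivalent to each of the following.*

*(d) There are estimators $\theta_n(X_1,\dots,X_n)$ that converge almost surely to $\mu(D_\mu)$ under every distribution $\mu$.*

*(e) There are Borel sets $S_n$, chosen from a fixed countable family as measurable functions of $X_1,\dots,X_n$, such that under every distribution $\mu$,*

$$\lim_{n\to\infty}\mu(S_n\triangle D_\mu)=0\qquad a.s.(\mu). \tag{1.3}$$

Write $\mu\sim\nu$ if $\mu$ and $\nu$ have the same null sets. When observations are selected with an arbitrary, unknown, positive bias, only the null sets of the population law are identifiable. The next theorem describes what can then be estimated.

**Theorem 3.** *Let $F$ be a real function on the set of all distributions on $\mathcal X$, with $F(\mu)=F(\nu)$ whenever $\mu\sim\nu$. There are estimators converging in probability to $F(\mu)$ under every $\mu$ if and only if, for each $\varepsilon>0$, some decision list with real labels has value everywhere within $\varepsilon$ of $F$. In that case the estimators may be chosen to converge almost surely.*

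Theorem 1 settles all dichotomies that do not depend on the choice of smooth coordinates and have nonatomic distributions on both sides.

**Corollary 1.1.** *Let $\mathcal A_0,\mathcal A_1$ be a dichotomy on $\mathbb R^d$, with each class invariant under $C^\infty$ diffeomorphisms. If both classes contain nonatomic distributions, there is no consistent decision rule. The only invariant decomposition into nonempty classes that admits a consistent rule is the decomposition into discrete and nonatomic distributions.*

For instance, "$\mu$ is carried by a member of $\mathcal S$" cannot be consistently tested against "$\mu$ vanishes on every member of $\mathcal S$" when $\mathcal S$ is any of the following families of Borel sets:

- the Lebesgue null sets (for $d=1$ this is Theorem 1 of [9]);
- the sets of Hausdorff dimension at most $s$, or those of packing dimension at most $s$, where $0\le s<d$;
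- the smooth $k$-dimensional submanifolds, or the countably $k$-rectifiable sets, where $1\le k<d$.

The last item is an exact form of the manifold hypothesis, without the bounds on reach and volume used in [6]. Section 5 also treats examples that are not invariant. Concentration on countably many graphs of polynomials is testable in the same sense, whereas concentration on countably many graphs of entire functions is not.

Condition (1.2) cannot be dropped from Theorem 1 (see §5.4). The second theorem of [9], on absolutely continuous distributions versus those of Hausdorff dimension zero, concerns a pair that violates (1.2), and is not a special case of our results.

## 2. Construction of Decision Lists

Given a decision rule, we shall put a complete metric on the distributions that makes the rule's acceptance probabilities continuous. Two properties of this topology drive the argument. The components of a convergent sequence of distributions have convergent subsequences (Lemma 2.2). And any distribution that charges a suitable configuration can be moved into a prescribed open set by a change of density (Lemma 2.3). With Baire's theorem, these properties produce the list one entry at a time.

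**Note:** General criteria for the existence of tests were given by Le Cam and Schwartz [11], Dembo and Peres [4] and Ermakov [5]. Recent criteria cover fixed samples [10], sequential tests of power one [14] and tests with open decision regions [3]. These criteria involve topological separation of the hypotheses or inequalities between probabilities. Theorem 1 shows that for a dichotomy it matters only which probabilities vanish. Separation by $F_\sigma$ sets in the weak topology, as in [4], is not necessary here: it fails for the discrete and the nonatomic distributions.

The closest precedent is in language identification. Angluin [1], [2] showed that identifying the support of an otherwise unrestricted distribution on a countable set is governed by finite "tell-tale" sets of examples. Theorem 3 extends this principle to uncountable spaces, where no measure dominates the model.

Several of our devices are borrowed. The topology is a countably generated version of that in [11]. The proof of Lemma 2.3 adapts the sampling and blow-up argument of graph limit theory [13]. The recursion in §2.4 is modeled on Hausdorff's difference hierarchy [8, §22]. The term *decision list* is Rivest's [15].

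2.1. **A Topology Adapted to Given Configurations.** Any countable family of Borel sets in a standard Borel space can be made clopen in a zero-dimensional Polish topology with the same Borel sets [8, §13.A]. Suppose that countably many configurations are prescribed. Successively for $r=1,2,\dots$, choose such a topology on $\mathcal X^r$, and a countable algebra $\mathcal N_r$ of clopen sets forming a base for it, so that $\mathcal N_r$ contains

(i) the prescribed configurations of order $r$; and

(ii) the inverse images of the members of $\mathcal N_s$, $s<r$, under all maps $x\mapsto(x_{i_1},\dots,x_{i_s})$ with distinct indices.

These need not be product topologies. By (ii), $\mathcal N_r$ contains all boxes with sides in $\mathcal N_1$.

Enumerate $\mathcal N=\bigcup_r\mathcal N_r$ as $M_1,M_2,\dots$, with orders $r_1,r_2,\dots$. Let $\mathcal M$ be the set of measures on $\mathcal X$ of mass at most one, and $\mathcal P$ the set of probability distributions. The map

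$$\Phi(\mu)=\big(\mu^{r_j}(M_j)\big)_{j\ge1} \tag{2.1}$$

is an injection of $\mathcal M$ into $[0,1]^{\mathbb N}$. Give this cube the metric $\sum_j2^{-j}|a_j-b_j|$, and give $\mathcal M$ the induced separable metric. All topological terms applied to $\mathcal M$ or $\mathcal P$ refer to this metric.

**Lemma 2.1.** *The space $\mathcal P$ is Polish. In particular, Baire's theorem holds in each of its closed subsets.*

*Proof.* The probability measures on $\mathcal X^r$ form a Polish space under weak convergence relative to the chosen topology [8, Theorem 17.23]. The members of $\mathcal N_r$ are clopen, and every open set is an increasing union of them. By the portmanteau theorem, weak convergence is therefore the same as convergence on $\mathcal N_r$. Hence $\mu\mapsto(\mu^r)_{r\ge1}$ embeds $\mathcal P$ homeomorphically in the product of these Polish spaces. The image consists of the sequences $(m_r)$ satisfying
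$$m_r(S_1\times\dots\times S_r)=m_1(S_1)\cdots m_1(S_r)$$
for all $r$ and all $S_i\in\mathcal N_1$, and so it is closed. □

2.2. **Compactness of Components.**

**Lemma 2.2.** *If $\mu_k\to\mu$ in $\mathcal P$ and $0\le\beta_k\le\mu_k$, then a subsequence of $\beta_k$ converges in $\mathcal M$ to a measure $\beta\le\mu$. Consequently, for every closed $K\subset\mathcal M$, the set*

$$K^\uparrow=\{\mu\in\mathcal P:\ \beta\le\mu\text{ for some }\beta\in K\} \tag{2.2}$$

*is closed.*

*Proof.* Pass to a subsequence along which $\beta_k(S)$ converges for every $S\in\mathcal N_1$. The limit is finitely additive and bounded by $\mu$. It is therefore countably additive on $\mathcal N_1$, and extends to a Borel measure $\beta\le\mu$.

Fix $N\in\mathcal N_r$ and $\varepsilon>0$. Choose a finite disjoint union $R$ of boxes with sides in $\mathcal N_1$ such that $\mu^r(N\triangle R)<\varepsilon$. Since $N\triangle R\in\mathcal N_r$, for large $k$ we have
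$$\beta_k^r(N\triangle R)\le\mu_k^r(N\triangle R)<\varepsilon .$$
Also $\beta^r(N\triangle R)<\varepsilon$ and $\beta_k^r(R)\to\beta^r(R)$. Thus $\limsup_k|\beta_k^r(N)-\beta^r(N)|\le2\varepsilon$. This proves that $\beta_k\to\beta$. The second assertion follows on taking $\beta_k\in K$. □

2.3. **Changes of Density.**

**Lemma 2.3.** *Let $U\subset\mathcal P$ be open and let $\mu\in U$. There is a configuration $N\in\mathcal N$, charged by $\mu$, such that every distribution charging $N$ is equivalent to a member of $U$.*

*Proof.* Choose $J$ and $\varepsilon\in(0,1)$ so that $U$ contains every $\rho\in\mathcal P$ with
$$|\rho^{r_j}(M_j)-\mu^{r_j}(M_j)|<4\varepsilon\qquad\text{for all }j\le J.$$
Put $r=\max_{j\le J}r_j$, and take $m>r^2/\varepsilon$. For $x\in\mathcal X^m$, let $u_j(x)$ be the proportion of the tuples of distinct indices $(i_1,\dots,i_{r_j})$ for which $(x_{i_1},\dots,x_{i_{r_j}})\in M_j$. Define

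$$N=\{x\in\mathcal X^m:\ |u_j(x)-\mu^{r_j}(M_j)|<\varepsilon\text{ for all }j\le J\}. \tag{2.3}$$

By (ii), $N\in\mathcal N_m$. Under $\mu^m$, the statistic $u_j$ has mean $\mu^{r_j}(M_j)$ and variance at most $r^2/m$, since terms with disjoint indices are independent. Fix $m$ so large that $\mu$ charges $N$.

Suppose that $\nu$ charges $N$. There is a finite disjoint union $R$ of boxes with $\nu^m(R\setminus N)<\varepsilon\,\nu^m(R)$. Hence there is a box $S_1\times\dots\times S_m$ of positive $\nu^m$-measure in which $N$ has relative measure greater than $1-\varepsilon$. Set
$$\nu_i=\nu(\,\cdot\mid S_i),\qquad \bar\nu=\frac1m\sum_{i=1}^m\nu_i .$$
Then $\bar\nu^{r_j}(M_j)$ is the average of $(\nu_{i_1}\otimes\dots\otimes\nu_{i_{r_j}})(M_j)$ over all tuples of indices. The proportion of tuples with a repeated index is at most $r^2/m<\varepsilon$. The average over the other tuples equals
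$$\int u_j\,d(\nu_1\otimes\dots\otimes\nu_m),$$
which is within $2\varepsilon$ of $\mu^{r_j}(M_j)$, by (2.3) and the choice of the box. Therefore $|\bar\nu^{r_j}(M_j)-\mu^{r_j}(M_j)|<3\varepsilon$ for all $j\le J$. For small $\delta>0$, the distribution $(1-\delta)\bar\nu+\delta\nu$ belongs to $U$, and it is equivalent to $\nu$. □

2.4. **The Recursion.**

**Proposition 2.4.** *For each label $c$, let $G_c\subset\mathcal P$ be a union of equivalence classes of $\sim$. Assume that every nonempty, closed, hereditary $H\subset\mathcal P$ has a nonempty relatively open subset contained in some $G_c$. Then there is a decision list such that every distribution at which the list has value $c$ belongs to $G_c$.*

*Proof.* Suppose that $N_\zeta\in\mathcal N$ and $c_\zeta$ have been chosen for all $\zeta<\xi$. Let $H_\xi$ be the set of distributions charging none of these $N_\zeta$. It is closed and hereditary. If it is empty, stop. Otherwise choose an open set $U_\xi$ and a label $c_\xi$ with
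$$\emptyset\ne U_\xi\cap H_\xi\subset G_{c_\xi}.$$
Apply Lemma 2.3 to $U_\xi$ and a point of $U_\xi\cap H_\xi$, and call the resulting configuration $N_\xi$.

A member of $H_\xi$ charges $N_\xi$, so $N_\xi$ differs from all its predecessors. Since $\mathcal N$ is countable, the recursion stops at a countable ordinal, and the result is a decision list.

Let $N_\xi$ be the first configuration charged by $\nu$. Then $\nu\in H_\xi$, and $\nu\sim\nu'$ for some $\nu'\in U_\xi$. As $\nu'$ also lies in $H_\xi$, it belongs to $G_{c_\xi}$. Hence so does $\nu$. □

## 3. Distinguishability of Dichotomies

**Lemma 3.1.** *Let $N$, of order $r$, be the first configuration on a decision list that is charged by $\mu$. The probability that the list rule differs from the value at $\mu$ at some time $n'\ge n$ is at most*

$$\big(1-\mu^r(N)\big)^{\lfloor n/r\rfloor}. \tag{3.1}$$

*Proof.* Almost surely, none of the countably many predecessors of $N$ ever occurs. The rule therefore reports the label of $N$ from the first occurrence of $N$ onward. The first $n$ observations contain $\lfloor n/r\rfloor$ independent blocks of length $r$, and each lies in $N$ with probability $\mu^r(N)$. □

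*Proof of Theorem 1.* Clearly (a) implies (b). Lemma 3.1 shows that (c) implies (a) and gives the exponential bound.

Let $\phi_n$ satisfy (b). Form the topology of §2.1 with the sets $\{\phi_n=1\}$ prescribed. For $i\in\{0,1\}$ and $m\ge1$, define the closed set

$$K_{i,m}=\Big\{\beta\in\mathcal M:\ \beta(\mathcal X)\ge\tfrac1m,\quad \beta^n\{\phi_n=i\}\ge\tfrac12\beta(\mathcal X)^n\ \text{ for all }n\ge m\Big\}. \tag{3.2}$$

By Lemma 2.2, the sets $K_{i,m}^\uparrow$ are closed.

These sets cover $\mathcal P$. Indeed, given $\mu$, condition (1.2) provides $i$ and $\nu\in\mathcal A_i$ with $\nu\ll\mu$. The minimum $\mu\wedge\nu$ is a nonzero measure of type $i$, so by (b) it lies in $K_{i,m}$ for large $m$.

Moreover, $K_{i,m}^\uparrow$ is disjoint from $\mathcal A_{1-i}$. For if $0\ne\beta\le\mu\in\mathcal A_{1-i}$, then $\beta/\beta(\mathcal X)\in\mathcal A_{1-i}$. Under this distribution the event $\{\phi_n=i\}$ has probability less than $1/2$ for large $n$, and so $\beta\notin K_{i,m}$.

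By Baire's theorem, every nonempty closed subset of $\mathcal P$ has a nonempty relatively open subset contained in some $K_{i,m}^\uparrow$, and hence in $G_i=\mathcal P\setminus\mathcal A_{1-i}$. Each $G_i$ is a union of equivalence classes. Proposition 2.4 now gives a list that never has value $i$ on $\mathcal A_{1-i}$. This is (c). □

*Proof of Theorem 3.* Suppose that $\theta_n\to F(\mu)$ in probability under every $\mu$, and fix $\varepsilon>0$. Prescribe the configurations $\{|\theta_n-q|\le\varepsilon\}$, with $q$ rational. The countably many closed sets
$$\big\{\mu\in\mathcal P:\ \mu^n\{|\theta_n-q|\le\varepsilon\}\ge\tfrac12\text{ for all }n\ge m\big\}$$
cover $\mathcal P$, and each is contained in the corresponding set $G_q=\{\mu:|F(\mu)-q|\le\varepsilon\}$. Baire's theorem and Proposition 2.4 give the required list.

Conversely, let $a_{n,k}$ be the list rule at time $n$ for a list of accuracy $2^{-k}$. We choose among these rules by Lepski's method [12]. Let $k(n)$ be the largest $k\le n$ such that
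$$|a_{n,j}-a_{n,k}|\le2^{1-j}\qquad\text{for all }j\le k,$$
and put $\theta_n=a_{n,k(n)}$. Fix $k$. By Lemma 3.1, almost surely for all large $n$ we have $|a_{n,j}-F(\mu)|\le2^{-j}$ for all $j\le k$. Then $k(n)\ge k$, and so $|\theta_n-F(\mu)|\le3\cdot2^{-k}$. □

## 4. Separation of Mixtures

Throughout this section $\mathcal A_0,\mathcal A_1$ is a decomposition.

4.1. **The Two Components.** Given $\mu$, the Borel sets on which $\mu$ is of type $i$ are closed under countable unions, so one of them has maximal measure. The maximal sets for $i=0$ and $i=1$ are disjoint modulo $\mu$, because no nonzero measure is of both types. They cover $\mathcal X$ modulo $\mu$. Otherwise (1.2), applied to the remainder, would give a $\nu\in\mathcal A_0\cup\mathcal A_1$ for which $\{d\nu/d\mu>0\}$ enlarges one of them. This proves the existence and uniqueness of $D_\mu$.

Write $T_1\mu$ and $T_0\mu$ for the restrictions of $\mu$ to $D_\mu$ and to its complement. Then

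$$\mu(S\triangle D_\mu)=T_0\mu(S)+T_1\mu(\mathcal X\setminus S). \tag{4.1}$$

4.2. **Points of Continuity.** Assume that a list $(N_\xi,c_\xi)_{\xi<\eta}$ satisfies (c), and form the topology of §2.1 with its configurations prescribed.

**Proposition 4.1.** *Every nonempty closed set $W\subset\mathcal P$ contains a point $\rho$ at which all the functions $\mu\mapsto T_i\mu(S)$, for $i=0,1$ and $S\in\mathcal N_1$, are continuous relative to $W$.*

*Proof.* We choose $\rho$ as in Fort's theorem on semicontinuous set-valued maps [7]. Let $Z_\xi\subset\mathcal M$ be the closed set of measures that charge no $N_\zeta$ with $\zeta<\xi$. Let $V$ range over the closed balls in $\mathcal M$ with rational radii and centers in a countable dense set. By Lemma 2.2, the countably many sets $W\cap(Z_\xi\cap V)^\uparrow$ are closed. Their boundaries in $W$ are therefore nowhere dense in $W$. Choose $\rho\in W$ outside all these boundaries.

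If $\rho$ belongs to one of these sets, then so do all nearby points of $W$. Taking balls of shrinking diameter, we obtain the following property.

(∗) *If $\mu_k\to\rho$ in $W$, and $\gamma\in Z_\xi$ satisfies $\gamma\le\rho$, then there are $\gamma_k\in Z_\xi$ with $\gamma_k\le\mu_k$ and $\gamma_k\to\gamma$.*

Now let $\mu_k\to\rho$ in $W$. By Lemma 2.2, every subsequence has a further subsequence along which $T_i\mu_k\to\beta_i$ for $i=0,1$, where $\beta_0+\beta_1=\rho$. We must show that $\beta_i=T_i\rho$. It suffices to show that $\beta_1$ vanishes off $D_\rho$ and that $\beta_0$ vanishes on $D_\rho$. By symmetry we treat only the first assertion.

Suppose it fails. Then the set
$$S=\{d\beta_1/d\rho>0\}\setminus D_\rho$$
has positive $\rho$-measure, and the restriction $\gamma$ of $\rho$ to $S$ is of type 0. Let $N_\xi$ be the first configuration charged by $\gamma$. Then $c_\xi=0$ and $\gamma\in Z_\xi$. Take $\gamma_k$ as in (∗), and put
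$$\alpha_k=\gamma_k\wedge T_1\mu_k .$$
This measure is of type 1 and belongs to $Z_\xi$. Since $\gamma_k$ and $T_1\mu_k$ are both bounded by $\mu_k$,

$$\alpha_k+\mu_k\ge\gamma_k+T_1\mu_k. \tag{4.2}$$

By Lemma 2.2 we may assume that $\alpha_k\to\alpha$. Passing to the limit in (4.2) gives $\alpha+\rho\ge\gamma+\beta_1$, first on $\mathcal N_1$ and then on all Borel sets. On $S$ we have $\gamma=\rho$, and hence $\alpha\ge\beta_1$ there. The restriction of $\beta_1$ to $S$ is equivalent to $\gamma$, so $\gamma\ll\alpha$. Thus $\alpha$ charges $N_\xi$.

It follows that $\alpha_k$ charges $N_\xi$ for large $k$. As $\alpha_k\in Z_\xi$, the list has value $c_\xi=0$ at $\alpha_k$. This contradicts (c), because $\alpha_k$ is of type 1. □

**Corollary 4.2.** *For every $\varepsilon>0$, there are closed sets $C_1,C_2,\dots$ covering $\mathcal P$, and sets $B_1,B_2,\dots\in\mathcal N_1$, such that $\mu(B_j\triangle D_\mu)<\varepsilon$ for all $\mu\in C_j$.*

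*Proof.* Call a subset of $\mathcal P$ *good* if a single $B\in\mathcal N_1$ satisfies the inequality throughout it. Let $O$ be the union of the open sets that can be covered by countably many closed good sets. Since $\mathcal P$ has a countable base, $O$ can itself be so covered.

Suppose that $W=\mathcal P\setminus O$ is nonempty. Take $\rho\in W$ from Proposition 4.1, and choose $B\in\mathcal N_1$ with $\rho(B\triangle D_\rho)<\varepsilon$. By (4.1), there is an open $U\ni\rho$ such that $U\cap W$ is good. This set is a countable union of closed sets, and $U\subset O\cup(U\cap W)$. Hence $U\subset O$, a contradiction. □

4.3. **Selection from a Closed Cover.** The next lemma is the argument of Dembo and Peres [4], carried out in the present topology.

**Lemma 4.3.** *If closed sets $C_1,C_2,\dots$ cover $\mathcal P$, there are statistics $J_n(X_1,\dots,X_n)$ that, under every $\mu$, are almost surely eventually equal to the least $j$ with $\mu\in C_j$.*

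*Proof.* Let $I_n=\{j\le n:r_j\le\sqrt n\}$. For $j\in I_n$, estimate the $j$th coordinate of $\Phi(\mu)$ by the frequency of $M_j$ among $\lfloor n/r_j\rfloor$ disjoint blocks of observations. Estimate the other coordinates by $0$, and call the resulting vector $\widehat\Phi_n$.

By Hoeffding's inequality, the probability that some coordinate in $I_n$ has error greater than $n^{-1/8}$ is at most $2n\exp(-2\lfloor\sqrt n\rfloor n^{-1/4})$. This is summable. Hence, almost surely for all large $n$, the distance from $\widehat\Phi_n$ to $\Phi(\mu)$ is at most
$$\delta_n=n^{-1/8}+\sum_{j\notin I_n}2^{-j},$$
and $\delta_n\to0$.

Let $J_n$ be the least $j\le n$ with $\operatorname{dist}(\widehat\Phi_n,\Phi(C_j))\le\delta_n$, or $1$ if there is none. An index $j$ with $\mu\in C_j$ eventually always qualifies. An index with $\mu\notin C_j$ eventually never qualifies, since $\mu$ is at positive distance from the closed set $C_j$. □

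*Proof of Theorem 2.* If (d) holds, the rule $\mathbf 1\{\theta_n>1/2\}$ satisfies (a). If (e) holds, the rule $\mathbf 1\{X_n\in S_{n-1}\}$ satisfies (b).

Assume (c), and enumerate $\mathcal N_1$ beginning with the empty set. For each $k$, Corollary 4.2 and Lemma 4.3 give random sets $S_{n,k}\in\mathcal N_1$ that, almost surely, are eventually equal to a fixed set $Q_k=Q_k(\mu)$ with
$$\mu(Q_k\triangle D_\mu)<2^{-k}.$$
Replace $S_{n,k}$ by the empty set whenever it is not among the first $n$ members of $\mathcal N_1$. This does not change its eventual value.

Let $P_n$ be the empirical distribution. Let $k(n)$ be the largest $k\le n$ such that

$$P_n(S_{n,j}\triangle S_{n,k})\le2^{2-j}\qquad\text{for all }j\le k, \tag{4.3}$$

and set $S_n=S_{n,k(n)}$.

By Hoeffding's inequality and the Borel–Cantelli lemma, $P_n-\mu\to0$ almost surely, uniformly over the pairwise symmetric differences of the first $n$ members of $\mathcal N_1$. Fix $k$. Since $\mu(Q_j\triangle Q_k)<2^{1-j}$ for $j\le k$, condition (4.3) eventually holds for this $k$. Then $k(n)\ge k$ and $P_n(Q_k\triangle S_n)\le2^{2-k}$. Therefore
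$$\limsup_{n\to\infty}\mu(S_n\triangle D_\mu)\le5\cdot2^{-k}.$$
As $k$ is arbitrary, (e) follows. The same uniform convergence gives (d), with $\theta_n=P_n(S_n)$. □

## 5. Geometric and Analytic Dichotomies

To exclude a decision list, it is enough to find two measures of different types whose first charged configurations agree. Following the idea of [9], we choose such measures at random. Only the null sets of their averaged sampling distributions will matter.

5.1. **Random Changes of Coordinates.** Write $g\mu$ for the image of $\mu$ under a map $g$.

**Proposition 5.1.** *For every decision list on $\mathbb R^d$ there is a label $c$ such that each nonatomic distribution has an image, under a $C^\infty$ diffeomorphism of $\mathbb R^d$, at which the list has value $c$.*

*Proof.* Let $N$, of order $r$, be the first configuration on the list with positive Lebesgue measure, and let $c$ be its label. Such a configuration exists because a Gaussian distribution charges some entry.

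For each ball with rational center and radius, and each coordinate vector, choose a smooth vector field equal to that vector on the ball and zero off the doubled ball. Enumerate these fields as $v_1,v_2,\dots$. Let $Y_j$ be independent and uniform on $[-1,1]$, and put
$$g(x)=x+\sum_j\varepsilon_jY_jv_j(x).$$
Choose the constants $\varepsilon_j>0$ so small that the series always converges uniformly with all its derivatives, and has Lipschitz constant at most $1/2$. Then $g$ is a $C^\infty$ diffeomorphism.

Given distinct points $x_1,\dots,x_s$, select $sd$ of the fields, one for each point and coordinate direction, that move that point in that direction and vanish at the other points. Conditional on the remaining coefficients, $(g(x_1),\dots,g(x_s))$ is uniform on a box. Consequently, if $\mu$ is nonatomic, the measure $m_s=E(g\mu)^s$ is absolutely continuous for every $s$.

Let $D$ be the set where a permutation-symmetric density of $m_r$ is positive. Choose Lebesgue density points $(a_1,\dots,a_r)$ of $D$ and $(b_1,\dots,b_r)$ of $N$, each consisting of distinct points of $\mathbb R^d$. If $d=1$, permute the $a_i$ so that they are in the same order as the $b_i$. There is then a diffeomorphism $h$ that agrees near each $a_i$ with translation by $b_i-a_i$. The set of $x\in D$ with $(h(x_1),\dots,h(x_r))\in N$ has positive Lebesgue measure. Hence $hg\mu$ charges $N$ with positive probability.

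The countably many predecessors of $N$ are Lebesgue null, and each $E(hg\mu)^s$ is absolutely continuous. So almost surely $hg\mu$ charges none of them. Thus the list has value $c$ at some realization of $hg\mu$. □

*Proof of Corollary 1.1.* If there is a consistent rule, then Theorem 1 and Proposition 5.1 place all nonatomic members of $\mathcal A_0\cup\mathcal A_1$ in one class, say $\mathcal A_0$. This proves the first assertion.

Suppose in addition that the pair is a decomposition and that $\mathcal A_1$ is nonempty. A member of $\mathcal A_1$ has an atom. By heredity, invariance and closure under mixtures, $\mathcal A_1$ contains every discrete distribution. Heredity now shows that members of $\mathcal A_1$ have no nonatomic part and that members of $\mathcal A_0$ have no atoms. A nonatomic distribution has no component of type 1, and so lies in $\mathcal A_0$. Finally, this decomposition is decided by a list with two entries: the diagonal of $\mathcal X^2$, labeled 1, and then $\mathcal X$, labeled 0. □

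5.2. **Random Measures with Absolutely Continuous Moments.**

**Proposition 5.2.** *Let $\mathcal A_0,\mathcal A_1$ be a decomposition. Suppose that there are $\lambda\in\mathcal A_0$ and a random distribution $\rho$, almost surely in $\mathcal A_1$, such that $E\rho^r\ll\lambda^r$ for every $r$. Then there is no consistent decision rule. If $E\rho^r\ll\lambda^r$ is assumed only for $r\le R$, then no list with configurations of order at most $R$ satisfies (c).*

*Proof.* Suppose that a list satisfies (c). For the second assertion, consider only orders $r\le R$ in what follows.

The distribution $m=E\rho$ satisfies $m\ll\lambda$, and so lies in $\mathcal A_0$. Almost surely $\rho$ is carried by $\{dm/d\lambda>0\}$. Hence $E\rho^r\ll m^r$. Let $\rho_1,\rho_2,\dots$ be independent copies of $\rho$, and put $\sigma=\sum_j2^{-j}\rho_j$. Almost surely $\sigma\in\mathcal A_1$. The measure $E\sigma^r$ is a mixture of products of the measures $E\rho^s$, $s\le r$, with coordinates permuted. Therefore $E\sigma^r\ll m^r$.

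Let $N$, of order $r$, be the first configuration charged by $m$. Almost surely $\sigma$ charges none of its predecessors. The random variables
$$(\rho_{kr+1}\otimes\dots\otimes\rho_{kr+r})(N),\qquad k\ge0,$$
are independent and identically distributed with mean $m^r(N)>0$. Almost surely one of them is positive, and then $\sigma$ charges $N$. So the list has the same value at $\sigma$ as at $m$, contradicting (c). □

5.3. **Two Examples.**

*Polynomial and entire graphs.* On $\mathbb R^2$, let $\mathcal A_1$ consist of the distributions carried by countably many graphs of polynomials, and $\mathcal A_0$ of those vanishing on every such graph. Let $N_k$ be the $F_\sigma$ set of $(k+2)$-tuples that lie on the graph of a polynomial of degree at most $k$.

Every member of $\mathcal A_1$ charges some $N_k$. No member of $\mathcal A_0$ does: its sample points are almost surely distinct, at most one such graph passes through the first $k+1$ of them, and the next point almost surely misses that graph. So (c) holds for the list $N_0,N_1,\dots$, all labeled 1, followed by $\mathcal X$, labeled 0. By Theorem 2, the part of an arbitrary planar distribution that lies on polynomial graphs can be consistently recovered.

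Now replace polynomials by real entire functions. Let $f(t)=\sum_{j\ge0}Y_jt^j/j!$, with independent standard normal $Y_j$. Let $\rho$ be the image of the uniform distribution on $[0,1]$ under $t\mapsto(t,f(t))$. At distinct points $t_1,\dots,t_r$, the vector $(f(t_1),\dots,f(t_r))$ is a nondegenerate Gaussian, because Vandermonde matrices are invertible. Hence every $E\rho^r$ is absolutely continuous. By Proposition 5.2, with $\lambda$ Gaussian, there is no consistent rule.

Truncating the series at degree $R$ shows in the same way that no list of bounded order decides the polynomial example. Thus infinite lists are needed in Theorem 1.

*Fourier decay.* On $[0,1)$, let $\mathcal A_0$ be the Rajchman distributions, those whose Fourier coefficients tend to zero. This class is closed under countable mixtures. It is hereditary, as one sees by approximating densities by trigonometric polynomials. Let $\mathcal A_1$ consist of the distributions singular to all its members, and let $\lambda$ be Lebesgue measure.

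For each $k\ge1$, reserve $2^{k^2}$ blocks of $k$ consecutive binary places, with all blocks disjoint. Choose one block of each length, uniformly and independently. Let $\rho$ be the law of a number whose digits vanish on the chosen blocks and are fair coin tosses elsewhere. If the chosen block of length $k$ begins at place $a_k+1$, then the fractional part of $2^{a_k}x$ is at most $2^{-k}$ for $\rho$-almost every $x$. Hence $\hat\nu(2^{a_k})\to1$ for every distribution $\nu\ll\rho$, and so $\rho\in\mathcal A_1$.

On the digits in the blocks of length $k$, the likelihood ratio of $E\rho^r$ to $\lambda^r$ is
$$L_k=2^{-k^2}\sum_{J}2^{kr}\,\mathbf 1\{\text{the digits of }x_1,\dots,x_r\text{ vanish on }J\},$$
where $J$ ranges over those blocks. Under $\lambda^r$ the $L_k$ are independent, with mean 1 and variance at most $2^{kr-k^2}$. These variances are summable, so the martingale $\prod_{k\le n}L_k$ converges in $L^2$. Its limit is a density of $E\rho^r$. By Proposition 5.2, there is no consistent rule for this decomposition.

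5.4. **Hypotheses Separated by a Gap.** On the line, let $\mathcal A_0$ be the absolutely continuous distributions, and let $\mathcal A_1$ consist of those $\mu$ for which
$$\limsup_{t\to0}\frac{\log\mu([x-t,x+t])}{\log t}\le\frac12\qquad\text{for }\mu\text{-almost every }x.$$
Both classes are hereditary, the second by the differentiation theorem for measures. Both are invariant under diffeomorphisms and contain nonatomic distributions. By Proposition 5.1, no decision list separates them.

However, for $\mu$-almost every $x$, the quantity $n\,\mu([x-n^{-3/2},x+n^{-3/2}])$ tends to $0$ if $\mu\in\mathcal A_0$ and to $\infty$ if $\mu\in\mathcal A_1$. The rule that reports 1 when one of $X_2,\dots,X_n$ is within $n^{-3/2}$ of $X_1$ is therefore correct with probability tending to one. So (b) does not imply (c) without (1.2). By Theorem 1, two disjoint hereditary classes can behave in this way only if some distribution is singular to every member of both.
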